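\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\sR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{\textbf{An Elementary Proof of Uniform Convergence for the Empirical Distribution of Dependent Gaussians}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hou proved that the empirical distribution of jointly Gaussian standard variables converges uniformly, in probability, when their average absolute correlation tends to zero. Quantitatively, the expected uniform error is at most $16$ times the cube root of that average. We give a short proof, with constant $1$, in which the only Gaussian expectation to be computed is $\E|Z|=\sqrt{2/\pi}$. The same computation shows that the condition is necessary, and it gives almost sure convergence under a weaker hypothesis than Hou's.
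\end{abstract}

\section{Introduction}

The Glivenko--Cantelli theorem says that the empirical distribution function of an i.i.d.\ sample converges uniformly to the true one. For jointly Gaussian observations, independence can be relaxed a long way, and the empirical process has been studied both under long-range dependence \cite{DT} and for general correlation matrices \cite{DR}. Let $(X_1,\dots,X_n)\sim\cN(0,C)$ with $C_{ii}=1$, and put
\begin{equation}\label{defs}
F_n(x)=\frac1n\sum_{i=1}^n\one(X_i\le x),\qquad
D_n=\sup_x|F_n(x)-\Phi(x)|,\qquad
\delta_n=\frac1{n^2}\sum_{i,j=1}^n|C_{ij}|.
\end{equation}
Azriel and Schwartzman \cite[Theorem 1]{AS} showed that $\sup_x\Var F_n(x)\to0$ if and only if $\delta_n\to0$. Hou's main theorem \cite[Theorem 1]{Hou} is that $\delta_n\to0$ implies $D_n\to0$ in probability. Its finite sample form \cite[Theorem 3]{Hou} is $\E D_n\le16\,\delta_n^{1/3}$.

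Hou's proof smooths the indicators, expands them in Hermite polynomials, applies chaining, and then removes the smoothing. Huo and Shimizu \cite{HS}, again using Hermite polynomials and chaining, improved the rate to $\delta_n^{1/2}$ up to a logarithmic factor. For the cube-root rate there is a shorter standard route: bound $\Var F_n(x)$ at each point, pass to a finite grid by monotonicity, and optimize the mesh. That route needs the inequality
\begin{equation}\label{pointwise}
\Cov\bigl(\one(X_i\le x),\one(X_j\le x)\bigr)\le\tfrac14|C_{ij}|,
\end{equation}
which contains its Gaussian work. One obtains \eqref{pointwise} from the Hermite expansion, from Gebelein's maximal correlation theorem \cite{Geb}, or by differentiating the bivariate normal distribution function in the correlation \cite{Pla}.

Our observation is that no pointwise bound is needed. The left side of \eqref{pointwise} has an elementary \emph{integral over $x$}: the two indicators differ on an interval of length $|X_i-X_j|$, and $X_i-X_j$ is a single normal variable. This gives $\E\int(F_n-\Phi)^2$ exactly. Since $F_n$ is monotone, a deviation of height $d$ puts a triangle of height $d$ under the graph of $|F_n-\Phi|$, so this integral controls $D_n^3$. These two steps are the whole proof. It uses no orthogonal expansion, bivariate density, smoothing, chaining or grid, and it has no parameter to optimize.

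The tools are classical, and our contribution is their application to this theorem. The link between $L^2$ distances of distribution functions and mean absolute differences is the one-dimensional energy distance identity; see \cite{SR}. Mean square $L^2$ distances of random distribution functions are also used by Bobkov, Chistyakov and G\"otze \cite{BCG}, for randomized central limit theorems. The triangle argument is the one behind LeVeque's discrepancy inequality \cite{LeV}. The step to almost sure convergence follows the criterion of Davenport, Erd\H{o}s and LeVeque \cite{DEL}; see also Lyons \cite{Lyo}. We prove all that we use from these sources.

Section \ref{main} states the convergence results. Section \ref{fsb} proves the finite sample bound, from which Hou's main theorem is immediate. Section \ref{proofs} deduces the statements of Section \ref{main}, and Section \ref{disc} comments on the scope of the argument.

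\medskip
\noindent\textbf{Notation:} $\Phi$ is the distribution function of $Z\sim\cN(0,1)$, and $L=1/\sqrt{2\pi}$ is its Lipschitz constant. We write $\one(A)$ for the indicator of $A$ and $v(x)=\Phi(x)(1-\Phi(x))$ for the variance of $\one(Z\le x)$. Integrals without limits are over $\sR$, with respect to Lebesgue measure.

\section{Main Results}\label{main}

We keep the terminology of \cite{Hou}, and number the results in parallel with that paper.

\begin{defi}
A \textbf{standardized Gaussian process} is a sequence $\{X_k,k\ge1\}$ of $\cN(0,1)$ variables, any finitely many of which are jointly Gaussian. Singular covariance matrices are allowed.
\end{defi}

Throughout this section $\{X_k\}$ is such a process, $C_{ij}=\Cov(X_i,X_j)$, and
\[
\widehat F_n(t)=\frac1n\sum_{i=1}^n\one(\Phi(X_i)\le t),\qquad
\Delta(n)=2\sum_{i<j\le n}|C_{ij}|.
\]
We have $\widehat F_n(\Phi(x))=F_n(x)$, and $\widehat F_n(t)$ is deterministic for $t\notin(0,1)$. So the quantities in \eqref{defs} are
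\[
D_n=\sup_t|\widehat F_n(t)-\E\widehat F_n(t)|,\qquad \delta_n=\frac{n+\Delta(n)}{n^2}.
\]

\begin{thm}[Hou]\label{thm1}
If $\Delta(n)/n^2\to0$, then $\sup_t|\widehat F_n(t)-\E\widehat F_n(t)|\xrightarrow{P}0$.
\end{thm}

The converse also holds. In \cite{Hou} it is quoted from \cite{AS}; here it comes from the identity that proves Theorem \ref{thm1}.

\begin{cor}[Azriel--Schwartzman, Hou]\label{corequ}
Each of the following conditions implies the other two:
\begin{itemize}
\item[(i)] $\Delta(n)/n^2\to0$;
\item[(ii)] $\sup_tP(|\widehat F_n(t)-\E\widehat F_n(t)|>\epsilon)\to0$ for every $\epsilon>0$;
\item[(iii)] $P(\sup_t|\widehat F_n(t)-\E\widehat F_n(t)|>\epsilon)\to0$ for every $\epsilon>0$.
\end{itemize}
\end{cor}

In particular, any uniform decay of the correlations with the lag is enough.

\begin{cor}[Hou]\label{corlag}
If $|C_{ij}|\le r(|i-j|)$ and $r(k)\to0$ as $k\to\infty$, then $D_n\xrightarrow{P}0$.
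\end{cor}

Our finite sample bound controls the third moment of $D_n$. As a by-product, the conditions for almost sure convergence improve.

\begin{lem}\label{lemas}
If $\sum_n\Delta(n)/n^3<\infty$, then $D_n\xrightarrow{a.s.}0$. This hypothesis holds whenever $\sum_i(\Delta(2^i)/4^i)^{1/3}<\infty$.
\end{lem}

The last condition is the case $\gamma=2$ of the hypothesis of \cite[Lemma 1]{Hou}, which asks for $\sum_i(\Delta(\lfloor\gamma^i\rfloor)/\lfloor\gamma^i\rfloor^2)^{1/3}<\infty$ for all $\gamma>1$. Similarly, \cite[Theorem 2]{Hou} is the next statement with $-3-\eta$ in place of $-1-\eta$.

\begin{thm}\label{thmas}
If $\Delta(n)=O\bigl(n^2(\ln n)^{-1-\eta}\bigr)$ for some $\eta>0$, then $D_n\xrightarrow{a.s.}0$.
\end{thm}

\noindent\textbf{Power decay}\; If $|C_{ij}|=O(|i-j|^{-\beta})$ for some $0<\beta<1$, then $\Delta(n)=O(n^{2-\beta})$ and Theorem \ref{thmas} applies. This covers the long-range dependent and Ornstein--Uhlenbeck examples of \cite{Hou}.

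\medskip
\noindent\textbf{Logarithmic decay}\; If $|C_{ij}|$ is of order $(\ln|i-j|)^{-2}$ at large lags, then $\Delta(n)$ is of order $n^2(\ln n)^{-2}$. Theorem \ref{thmas} applies, although the almost sure criteria of \cite{Hou} do not.

\section{Finite Sample Bounds for Multivariate Gaussian}\label{fsb}

In this section $n$ is fixed and $(X_1,\dots,X_n)\sim\cN(0,C)$, where $C$ is any covariance matrix with unit diagonal.

\begin{lem}\label{identity}
We have
\[
\E\int(F_n(x)-\Phi(x))^2\,dx=\frac1{\sqrt\pi\,n^2}\sum_{i,j=1}^n\Bigl(1-\sqrt{1-C_{ij}}\Bigr).
\]
\end{lem}

\begin{proof}
Let $U,V$ be jointly Gaussian standard variables with correlation $\rho\in[-1,1]$. The indicators $I_x=\one(U\le x)$ and $J_x=\one(V\le x)$ both have mean $\Phi(x)$ and variance $v(x)$, so
\[
v(x)-\Cov(I_x,J_x)=\tfrac12\E(I_x-J_x)^2.
\]
Now $\int(I_x-J_x)^2dx=|U-V|$ and $U-V\sim\cN(0,2(1-\rho))$. By Tonelli's theorem and $\E|Z|=\sqrt{2/\pi}$,
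\[
\int\bigl(v(x)-\Cov(I_x,J_x)\bigr)\,dx=\tfrac12\E|U-V|=\sqrt{\frac{1-\rho}{\pi}}.
\]
Taking $U,V$ independent shows that $\int v=1/\sqrt\pi$. Hence, for every $\rho$,
\[
\int\Cov(I_x,J_x)\,dx=\frac{1-\sqrt{1-\rho}}{\sqrt\pi}.
\]
The lemma follows because $\E(F_n(x)-\Phi(x))^2$ is the average of $\Cov(I_x,J_x)$ over the $n^2$ pairs $(U,V)=(X_i,X_j)$.
\end{proof}

\begin{thm}\label{bound}
With $\Delta=\sum_{i\ne j}|C_{ij}|$, we have
\[
\E D_n^3\le\frac{3}{\pi\sqrt2}\cdot\frac{n+\Delta}{n^2},
\qquad\text{and hence}\qquad
\E\sup_t|\widehat F_n(t)-\E\widehat F_n(t)|\le\sqrt[3]{\frac{n+\Delta}{n^2}}.
\]
\end{thm}

\begin{proof}
Fix a realization and a point $x$, and let $d=|F_n(x)-\Phi(x)|$. Since $F_n$ is nondecreasing and $\Phi$ is $L$-Lipschitz, for all $u\ge0$ we have
\begin{align*}
F_n(x+u)-\Phi(x+u)&\ge d-Lu\qquad\text{if }F_n(x)\ge\Phi(x),\\
\Phi(x-u)-F_n(x-u)&\ge d-Lu\qquad\text{if }F_n(x)\le\Phi(x).
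\end{align*}
In either case
\[
\int(F_n-\Phi)^2\ge\int_0^{d/L}(d-Lu)^2\,du=\frac{d^3}{3L}.
\]
Take the supremum over $x$ and then the expectation. By Lemma \ref{identity} and the inequality $1-\sqrt{1-\rho}=\rho/(1+\sqrt{1-\rho})\le|\rho|$,
\[
\E D_n^3\le3L\,\E\int(F_n-\Phi)^2\le\frac{3L}{\sqrt\pi}\,\delta_n=\frac3{\pi\sqrt2}\,\delta_n.
\]
The second claim follows from $(\E D_n)^3\le\E D_n^3$ and $3<\pi\sqrt2$.
\end{proof}

\begin{rem}
Although we do not need it, Hou's bound for smoothed processes \cite[Lemma 2]{Hou} also follows from Lemma \ref{identity}. Let $\ell\in C^1(\sR)$ with $\ell'$ supported in $S=[-\frac12,\frac12]$, and let $\widehat Q_n(t)=\frac1n\sum_i\ell(t-\Phi(X_i))$. Then
\[
\widehat Q_n(t)-\E\widehat Q_n(t)=\int_0^1\ell'(t-y)\bigl(\widehat F_n(y)-y\bigr)\,dy.
\]
The Cauchy--Schwarz inequality and the substitution $y=\Phi(x)$ give
\[
\E\sup_t|\widehat Q_n(t)-\E\widehat Q_n(t)|^2\le\|\ell'\|_2^2\,L\,\E\int(F_n-\Phi)^2\le\frac{\|\ell'\|_2^2}{\pi\sqrt2}\,\delta_n\le\tfrac14\|\ell'\|_2^2\,\delta_n.
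\]
Hou's bound is stated in terms of $D(\ell)^2=\int_{-1}^2\Var\ell'(t-\Phi(Z))\,dt$. By Fubini's theorem,
\[
D(\ell)^2=\|\ell'\|_2^2-\int_S\int_S\ell'(u)\ell'(w)(1-|u-w|)\,du\,dw\ge\tfrac14\|\ell'\|_2^2,
\]
where the inequality uses $2\ell'(u)\ell'(w)\le\ell'(u)^2+\ell'(w)^2$ and $\int_S(1-|u-w|)\,dw=\frac34-u^2$ for $u\in S$. Thus $\E\sup_t|\widehat Q_n(t)-\E\widehat Q_n(t)|\le D(\ell)\sqrt{\delta_n}$, which is Hou's bound without the factor $\sqrt6+\sqrt3$.
\end{rem}

\section{Proof of Main Results}\label{proofs}

\begin{proof}[Proof of Theorem \ref{thm1}]
By Markov's inequality and Theorem \ref{bound}, for every $\epsilon>0$,
\[
P(D_n>\epsilon)\le\frac{n+\Delta(n)}{\epsilon^3n^2}\longrightarrow0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{corequ}]
Theorem \ref{thm1} is (i)$\Rightarrow$(iii), and (iii)$\Rightarrow$(ii) is trivial. Assume (ii). Since $|F_n-\Phi|\le1$, we have $\E(F_n(x)-\Phi(x))^2\to0$ for each $x$. These variances are at most $v(x)$, which is integrable. Put $g_{ij}=1-\sqrt{1-C_{ij}}\in[-1,1]$. Dominated convergence and Lemma \ref{identity} give $n^{-2}\sum_{i,j\le n}g_{ij}\to0$.

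The identity $C_{ij}=2g_{ij}-g_{ij}^2$ shows that $|C_{ij}|\le3|g_{ij}|$. It also shows that $\sum g_{ij}^2\le2\sum g_{ij}$, because $\sum C_{ij}=\Var(X_1+\dots+X_n)\ge0$. By the Cauchy--Schwarz inequality,
\[
\delta_n^2\le\frac1{n^2}\sum_{i,j\le n}C_{ij}^2\le\frac9{n^2}\sum_{i,j\le n}g_{ij}^2\le\frac{18}{n^2}\sum_{i,j\le n}g_{ij}\longrightarrow0,
\]
and (i) follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corlag}]
We have $\Delta(n)/n^2\le\frac2n\sum_{k=1}^{n-1}r(k)\to0$, so Theorem \ref{thm1} applies.
\end{proof}

For almost sure convergence we use, as Hou does, that $D_n$ changes slowly with $n$.

\begin{proof}[Proof of Lemma \ref{lemas}]
By Theorem \ref{bound},
\[
\E\sum_{m\ge1}\frac{D_m^3}{m}\le\sum_{m\ge1}\frac{m+\Delta(m)}{m^3}<\infty.
\]
Hence the tails $R_n=\sum_{m\ge n}D_m^3/m$ tend to $0$ almost surely. For $m>n$, the function $F_m$ is a convex combination of $F_n$, with weight $n/m$, and another distribution function. Therefore $|D_m-D_n|\le(m-n)/m$.

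Fix $\epsilon>0$. If $D_n\ge2\epsilon$, then $D_m\ge\epsilon$ for every integer $m\in[n,(1+\epsilon)n]$. There are at least $\epsilon n$ such integers, so $R_n\ge\epsilon^4/(1+\epsilon)$. When $R_n\to0$, this can happen for only finitely many $n$. Thus $D_n\to0$ almost surely.

For the second assertion, note that $\Delta(n)$ is nondecreasing and at most $n^2$. Grouping the terms with $2^{i-1}<n\le2^i$ gives
\[
\sum_{n\ge2}\frac{\Delta(n)}{n^3}\le4\sum_{i\ge1}\frac{\Delta(2^i)}{4^i}\le4\sum_{i\ge1}\sqrt[3]{\frac{\Delta(2^i)}{4^i}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmas}]
The series $\sum_{n\ge2}n^{-1}(\ln n)^{-1-\eta}$ converges, so Lemma \ref{lemas} applies.
\end{proof}

\section{Discussion}\label{disc}

The convergence theorems and finite sample upper bounds of \cite{Hou} all follow from one exact formula, Lemma \ref{identity}. The cube-root rate for $\E D_n$ is Hou's. We do not recover the sharper rate of \cite{HS}, which is proved by chaining.

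Joint normality entered only through the value of $\E|X_i-X_j|$. Suppose instead that $X_1,\dots,X_n$ are integrable and arbitrarily dependent, with a common $M$-Lipschitz distribution function $F$. Let $Y,Y'$ be independent with that distribution. The two proofs in Section \ref{fsb} then give
\[
\E\sup_x|F_n(x)-F(x)|^3\le\frac{3M}{2}\Bigl(\E|Y-Y'|-\frac1{n^2}\sum_{i,j=1}^n\E|X_i-X_j|\Bigr).
\]
Hou suggests treating other distributions by finding a Hilbert basis adapted to their bivariate laws. For the distributions just described, it is enough to know the mean distance between two observations.

\end{document}
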